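# THE NUMBER OF SCENARIOS IN CONTROL-AFFINE MINIMAX OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $N$ suitably chosen parameter values reproduce a minimax optimal control problem whose parameter ranges over an arbitrary compact metric space. The dynamics are control-affine, the control set is compact and convex, the endpoint is free, and the data are $C^{1,1}$ in time, state and control, uniformly in the parameter. The running cost is strongly convex in the control. The mixed inequality constraint is convex in the control and satisfies a Mangasarian-Fromovitz type condition along minimizers. No convexity in the state is assumed. We prove that the error in the optimal value is $O(N^{-2/(d+1)})$, where $d$ is a covering exponent of the nearly optimal controls. A finite $d$ always exists, and $d=0$ after almost every small perturbation from a finite-dimensional family. Without the mixed constraint, and for uniformly smooth data, $d+1$ may be replaced by any number greater than $d$. For integer $d$, polynomial examples show that both thresholds are optimal. In this worst-case sense, a mixed constraint costs exactly one dimension.

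**Mathematics Subject Classification.** 49J35, 49M25, 90C34.

**Keywords and phrases:** Minimax optimal control; mixed constraints; scenario approximation; Helly's theorem.

## 1. INTRODUCTION

Let $\mathcal A$ be a compact metric space, whose points we call scenarios. We study the problem

$$
(P_{\mathcal A})\quad\left\{\begin{array}{l}
\text{Minimize }\max_{\alpha\in\mathcal A}J(u,\alpha),\quad J(u,\alpha):=g(x(1,\alpha),\alpha)+\int_0^1L(t,x(t,\alpha),u(t),\alpha)\,dt,\\[2pt]
\text{over measurable }u:[0,1]\to U\text{ such that, for every }\alpha\in\mathcal A,\\[2pt]
\dot x(t,\alpha)=f(t,x(t,\alpha),u(t),\alpha)\ \text{ a.e.},\qquad x(0,\alpha)=x_0,\\[2pt]
l(t,x(t,\alpha),u(t),\alpha)\le0\ \text{ a.e.}
\end{array}\right.
$$

The state lies in $\mathbb R^n$, $U\subset\mathbb R^k$, and $l$ is scalar. A vector constraint is covered by adjoining its index to $\alpha$. Replacing $\mathcal A$ by a finite subset $\mathcal B$ gives a standard control problem, whose value $V(\mathcal B)$ is a lower bound for $V:=V(\mathcal A)$.

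Patzi Aquino, de Pinho and Silva [14] brought mixed constraints into the minimax theory of Vinter [18]; state constraints are treated in [12]. Both [14] and [18] reach an infinite $\mathcal A$ through finite subsets, without estimating how large these must be. A mixed constraint makes this question harder, because it acts at every instant and the scenario for which it is active may move with time. We ask how many scenarios this costs.

The answer involves no dimension or entropy of $\mathcal A$. Suppose that the $\rho^2$-optimal controls can be covered by $O(\rho^{-d})$ balls of $L^2$ of radius $O(\rho)$. Assume control-affine dynamics, a compact convex $U$, uniformly $C^{1,1}$ data, $L$ strongly convex and $l$ convex in $u$, and a constraint qualification (Section 3). Then the best $N$ scenarios achieve the following errors in the value.

| | general $d$ | $d=0$ |
|---|---|---|
| with a mixed constraint | $O(N^{-2/(d+1)})$ | $O(N^{-2})$ |
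| without it, for uniformly smooth data | $O(N^{-2/(d+\gamma)})$ for every $\gamma>0$ | $O(N^{-s})$ for every $s$ |

Every problem in this class has a finite $d$. The case $d=0$ is generic in the sense of Proposition 4.1. For each integer $d\ge0$, the first rate is attained by a problem with polynomial data.

The closest work in control is that of Scagliotti [16], who proves $\Gamma$-convergence of finite approximations for control-affine minimax problems with unbounded controls and no mixed constraints. His Remark 5 leaves open the rate of convergence and points to the curse of dimensionality in the parameter.

In semi-infinite programming, error estimates are usually given in terms of the mesh size [15, 17]. For a $p$-dimensional index set they lead to rates such as $N^{-1/p}$ or $N^{-2/p}$. Convex programs in finitely many variables reduce to finitely many constraints by Helly's theorem [4, 13], and this is applied in [8] to linear systems with finitely parametrized controls. Exact reduction can fail without convexity [9]. For expected costs, sampling gives the dimension-free rate $N^{-1/2}$ [11], but this does not cover a worst-case cost or constraint. Our bounds hold for nonconvex problems over all measurable controls. Unlike a grid, the scenarios depend on the problem, and we do not estimate the work needed to find them.

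The exponent $d$ is a variant of the near-optimality dimension used in global optimization [1, 3], and we borrow from that literature the refinement over dyadic scales. The main new step is Proposition 5.1: on any ball of controls of radius $\rho\le 1$, a set of $O(1/\rho)$ scenarios describes the problem up to a small multiple of $\rho^2$.

Our class is narrower than that of [14]. We do not treat endpoint constraints or non-affine dynamics. Example 4.7 shows that regularity in time and strong convexity cannot be dropped. Omitting equality constraints loses nothing relative to [14] when $\mathcal A$ is infinite. Indeed, each qualification there makes the control gradients of the equality constraints of distinct scenarios linearly independent, which is possible for only finitely many scenarios.

Section 2 fixes notation, and Section 3 contains the hypotheses and auxiliary estimates. The main results and examples are in Section 4, and the two theorems are proved in Section 5.

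## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\|\cdot\|_1$ for the $L^1$ norm. Balls and distances in function spaces refer to $L^2$ unless stated otherwise. Integrals without limits are over $[0,1]$. Put

$$\|u\|_*:=\max_{0\le t\le1}\Big|\int_0^tu\Big|,\qquad\text{so that }\ \|u\|_*\le\|u\|_1\le\|u\|.$$

Let $\mathcal U$ be the set of measurable $u:[0,1]\to U$. For compact convex $U$, convergence in $(\mathcal U,\|\cdot\|_*)$ is weak $L^2$ convergence, and this space is compact. By the Arzelà-Ascoli theorem and scaling, for each $\eta>0$ there is $N_0(\eta)$ such that

$$\text{every ball of radius }\rho\text{ is covered by }N_0(\eta)\text{ closed }\|\cdot\|_*\text{-balls of radius }\eta\rho.\tag{2.1}$$

Let $x^u_\alpha$ be the trajectory of $u$ in scenario $\alpha$, and $l^u_\alpha(t):=l(t,x^u_\alpha(t),u(t),\alpha)$. For a nonempty closed set $\mathcal B\subset\mathcal A$ define

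$$J_{\mathcal B}(u):=\max_{\alpha\in\mathcal B}J(u,\alpha),\qquad R_{\mathcal B}(u):=\int\max_{\alpha\in\mathcal B}(l^u_\alpha)^+,\qquad\mathcal F(\mathcal B):=\{u\in\mathcal U\mid R_{\mathcal B}(u)=0\}.$$

Thus $V(\mathcal B)=\inf_{\mathcal F(\mathcal B)}J_{\mathcal B}$. For $\rho\ge0$ let

$$\mathcal S(\rho):=\{u\in\mathcal F(\mathcal A)\mid J_{\mathcal A}(u)\le V+\rho^2\}.$$

We use two classical theorems; see [13] and [6, §6.4], respectively.

**Proposition 2.1** (Helly). *If a family of compact convex subsets of $\mathbb R^q$ has empty intersection, then so does a subfamily with at most $q+1$ members.*

**Proposition 2.2** (Alexandrov). *A finite concave function on $\mathbb R^q$ has a second-order Taylor expansion at almost every point.*

**Definition 2.3.** Let $d\ge0$. The problem has *property* $(D_d)$ if there is $M\ge1$ such that, for every $\rho\in(0,1]$, the set $\mathcal S(\rho)$ is covered by at most $M\rho^{-d}$ balls of radius $M\rho$ centred in $\mathcal U$. It has *quadratic growth* if, for some $c>0$,

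$$J_{\mathcal A}(u)\ge V+c\operatorname{dist}(u,\mathcal S(0))^2\qquad\text{for all }u\in\mathcal F(\mathcal A).$$

Quadratic growth implies $(D_0)$ if $\mathcal S(0)$ is finite. It implies $(D_d)$ if $\mathcal S(0)$ is a Lipschitz image of a bounded subset of $\mathbb R^d$.

## 3. BASIC HYPOTHESES AND AUXILIARY RESULTS

### 3.1. Hypotheses

**S1)** $U$ is nonempty, compact and convex, and $f(t,x,u,\alpha)=f_0(t,x,\alpha)+F(t,x,\alpha)u$. All trajectories $x^u_\alpha$ exist on $[0,1]$ and stay in one closed ball $X$.

**S2)** The functions $f_0,F,g,L,l$ are continuous, and are $C^1$ for each fixed $\alpha$. On $[0,1]\times X\times U$ their first derivatives with respect to $(t,x,u)$ are bounded and Lipschitz, with constants independent of $\alpha$.

**S3)** For some $\mu>0$, the functions $l$ and $L-\mu|u|^2$ are convex in $u$.

Only continuity is required in $\alpha$.

### 3.2. Constraint qualification

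**(MFC)** $\mathcal F(\mathcal A)\ne\emptyset$, and for each minimizer $\bar u$ and each $t\in[0,1]$ there is $v\in U$ such that

$$\max_{\alpha\in\mathcal A}l(t,x^{\bar u}_\alpha(t),v,\alpha)<0.$$

Since $l$ is convex in $u$, this is the Slater form of a Mangasarian-Fromovitz condition. As in [14], a single direction, here $v-\bar u(t)$, serves the active constraints of all scenarios. We require the condition at every time.

### 3.3. Auxiliary results

We assume S1)–S3) and (MFC). The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on the controls, the scenario, or the parameters $h,\eta,\rho,\varepsilon$ below. We often omit the argument $\alpha$.

**Lemma 3.1.** *Let $u,v\in\mathcal U$ and $W(t)=\int_0^t(u-v)$. Then*

$$|x^u_\alpha(t)-x^v_\alpha(t)|\le C\Big(|W(t)|+\int_0^t|W|\Big).$$

*In particular, the left side is bounded by $C\|u-v\|_*$ and by $C\int_0^t|u-v|$.*

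*Proof.* We have

$$x^u(t)-x^v(t)=\int_0^t[f(s,x^u,u)-f(s,x^v,u)]\,ds+\int_0^tF(s,x^v)\dot W\,ds.$$

The map $s\mapsto F(s,x^v(s))$ is uniformly Lipschitz. Integrate the last term by parts and apply Gronwall's inequality. $\square$

Fix $w\in\mathcal U$. For $u\in\mathcal U$ let $y$ solve

$$\dot y=f_x(t,x^w,w)y+F(t,x^w)(u-w),\qquad y(0)=0.$$

The *convex models at $w$* are

$$\tilde l^u_\alpha(t):=l(t,x^w(t),u(t))+l_x(t,x^w(t),w(t))y(t),$$

$$\tilde J(u,\alpha):=g(x^w(1))+g_x(x^w(1))y(1)+\int\big[L(t,x^w,u)+L_x(t,x^w,w)y\big].$$

**Lemma 3.2.** *The functions $\tilde l^u_\alpha(t)$ and $\tilde J(u,\alpha)-\mu\|u\|^2$ are convex in $u$, and*

$$|J(u,\alpha)-\tilde J(u,\alpha)|\le C\|u-w\|_*\|u-w\|,$$

$$|l^u_\alpha(t)-\tilde l^u_\alpha(t)|\le C\|u-w\|_*\big(\|u-w\|+|u(t)-w(t)|\big).$$

*Proof.* Convexity follows from S3), since $y$ is affine in $u$. Put $\Delta=x^u-x^w$. Because $f$ is affine in the control,

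$$\frac d{dt}(\Delta-y)=f_x(t,x^w,w)(\Delta-y)+O\big(|\Delta|^2+|\Delta||u-w|\big).$$

Lemma 3.1 and Gronwall's inequality give $|\Delta-y|\le C\|u-w\|_*\|u-w\|$. For $\psi=l$ or $\psi=L$,

$$\psi(t,x^u,u)-\psi(t,x^w,u)=\psi_x(t,x^w,w)\Delta+O\big(|\Delta|^2+|\Delta||u-w|\big),$$

and $g$ is expanded in the same way. The estimates follow. $\square$

The functionals obtained from $J_{\mathcal B}$ and $R_{\mathcal B}$ by inserting these models are convex and $L^2$-continuous, hence weakly lower semicontinuous. They differ from the originals by $O(\|u-w\|_*)$. As $w$ is arbitrary, $J_{\mathcal B}$ and $R_{\mathcal B}$ are lower semicontinuous for $\|\cdot\|_*$. Hence every $(P_{\mathcal B})$ has a minimizer, and $\mathcal S(0)$ is $\|\cdot\|_*$-compact.

The next lemma is an exact penalty estimate. It is the only place where the strict inequality in (MFC) is used.

**Lemma 3.3.** *There are $K,\kappa>0$ such that for each $u\in\mathcal U$ some $u'\in\mathcal F(\mathcal A)$ satisfies*

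$$J_{\mathcal A}(u')+\kappa\|u-u'\|_1\le\Phi(u):=J_{\mathcal A}(u)+KR_{\mathcal A}(u).\tag{3.1}$$

*Proof.* The function

$$\sigma(u):=\max_t\min_{v\in U}\max_\alpha l(t,x^u_\alpha(t),v,\alpha)$$

is $\|\cdot\|_*$-continuous and negative on $\mathcal S(0)$. So $\sigma<-2\delta$ on $\mathcal S(0)$ for some $\delta>0$.

Suppose $\sigma(u)<-2\delta$. By uniform continuity there is a piecewise constant $v\in\mathcal U$ with $l(t,x^u_\alpha(t),v(t),\alpha)\le-\delta$ for all $t$ and $\alpha$. Put $r=\max_\alpha(l^u_\alpha)^+$. For measurable $\lambda:[0,1]\to[0,1]$ and $u'=u+\lambda(v-u)$, convexity and Lemma 3.1 give

$$l^{u'}_\alpha(t)\le(1-\lambda(t))r(t)-\lambda(t)\delta+C_0\int_0^t\lambda.\tag{3.2}$$

Let $\dot q=C_0(r+q)/\delta$ with $q(0)=0$, and take $\lambda=\min\{1,(r+q)/\delta\}$. Then

$$C_0\int_0^t\lambda\le q(t)\le CR_{\mathcal A}(u).$$

Fix $r_0>0$ so that $R_{\mathcal A}(u)\le r_0$ implies $q\le\delta$. In that case the right side of (3.2) is nonpositive, both where $\lambda<1$ and where $\lambda=1$. Thus $u'$ is feasible and $\|u-u'\|_1\le CR_{\mathcal A}(u)$. Since $J_{\mathcal A}$ is Lipschitz in $L^1$, (3.1) holds for $\kappa\le1$ and all large $K$ on the set

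$$\mathcal G:=\{u\in\mathcal U\mid\sigma(u)<-2\delta,\ R_{\mathcal A}(u)\le r_0\}.$$

For some integer $j\ge1$ we have $J_{\mathcal A}+jR_{\mathcal A}\ge V+1/j$ outside $\mathcal G$. Otherwise there are $u_j\notin\mathcal G$ violating these inequalities. Then $R_{\mathcal A}(u_j)\to0$, and by lower semicontinuity a subsequence converges in $\|\cdot\|_*$ to a minimizer. This subsequence eventually lies in $\mathcal G$, a contradiction.

Outside $\mathcal G$ we may therefore take $u'$ to be any minimizer, provided $K\ge j$ and $\kappa\operatorname{diam}U\le1/j$. $\square$

We now discretize time. Let $m\ge2$ and $h=1/m$, and divide $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ of length $h$ with midpoints $t_j$. Let $\phi_j$ be continuous, affine between consecutive midpoints and constant on $[0,t_1]$ and $[t_m,1]$, with $\phi_j(t_i)=\delta_{ij}$. Then $\sum_j\phi_j=1$ and $\int\phi_j=h$. Set

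$$\mathcal U_h:=\Big\{\sum_jv_j\phi_j\ \Big|\ v_j\in U\Big\},\qquad Z_h:=\Big\{\sum_jz_j\phi_j\ \Big|\ z_j\ge0\Big\},$$

$$\Pi_s\varphi=(\Pi\varphi)(s):=\sum_j\frac{\phi_j(s)}h\int_{I_j}\varphi.$$

Each $\Pi_s$ is a probability average, and $\int\Pi\varphi=\int\varphi$. Hence $\Pi$ is a contraction of $L^2$ that maps $\mathcal U$ into $\mathcal U_h$.

Second-order estimates for discretized problems commonly assume a regular optimal control, as in [5]. We need one for every measurable control. Strong convexity provides it, because averaging an oscillating control lowers its cost.

**Lemma 3.4.** *Let $u\in\mathcal U$ and $v=\Pi u$. There is $z\in Z_h$, independent of $\alpha$, such that for every $\alpha\in\mathcal A$:*

*i) $J(v,\alpha)+K\int z+c\|u-v\|^2\le J(u,\alpha)+Ch^2$;*

*ii) if $l^u_\alpha\le0$ a.e., then $l^v_\alpha\le z$ on $[0,1]$.*

*Proof.* Let $u_j$ be the mean of $u$ on $I_j$, and $u_{m+1}=u_m$. Define

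$$\omega_j:=\Big(\frac1h\int_{I_j}|u-u_j|^2+|u_{j+1}-u_j|^2\Big)^{1/2},\qquad E:=\Big(h\sum_j\omega_j^2\Big)^{1/2},$$

with $\omega_j=0$ for $j\notin\{1,\dots,m\}$. The function $\Omega:=\sum_j(\omega_{j-2}+\dots+\omega_{j+2})\phi_j$ belongs to $Z_h$, and $\int\Omega\le5E$.

Let $s\in I_i$, and let $I^s$ be the union of $I_i$ and its neighbours. The average $\Pi_s$ is supported in $I^s$ and has density at most $1/h$. Moreover, $\Omega(s)\ge\omega_{i-1}+\omega_i+\omega_{i+1}$, and $|u_j-v(s)|\le\omega_{i-1}+\omega_i$ when $|j-i|\le1$. Consequently

$$\int_{I^s}|u(t)-v(s)|\,dt\le4h\Omega(s),\qquad\|u-v\|^2\le10E^2.\tag{3.3}$$

Splitting the variance into its parts within and between the intervals gives

$$\int\Pi_s\big(|u-v(s)|^2\big)\,ds=\sum_j\int_{I_j}|u-u_j|^2+\frac h6\sum_j|u_{j+1}-u_j|^2\ge\frac{E^2}6.\tag{3.4}$$

For $W(s)=\int_0^s(u-v)$, direct integration gives $W(ih)=\frac h8(u_i-u_{i+1})$ for $1\le i\le m$. Hence $W(1)=0$ and $|W|\le2h\Omega$. By Lemma 3.1,

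$$|x^u(s)-x^v(s)|\le Ch(\Omega(s)+E),\qquad|x^u(1)-x^v(1)|\le ChE.\tag{3.5}$$

Put $\xi(t)=(t,x^u(t))$. For $t\in I^s$, (3.3) gives

$$\xi(t)-\xi(s)=(t-s)\big(1,f(\xi(s),v(s))\big)+O\big(h^2+h\Omega(s)\big).$$

The $\Pi_s$-average of $t-s$ vanishes for $s\in[t_1,t_m]$. For other $s$ it is $O(h)$, and there $\phi_1(s)+\phi_m(s)=1$. Therefore

$$|\Pi_s\xi-\xi(s)|\le Ch\big(h+\Omega(s)+\phi_1(s)+\phi_m(s)\big).\tag{3.6}$$

Let $(\psi,\mu_\psi)$ be $(L,\mu)$ or $(l,0)$. By S2), for $t\in I^s$,

$$\psi(\xi(t),u(t))=\psi(\xi(s),u(t))+\psi_\xi(\xi(s),v(s))(\xi(t)-\xi(s))+O\big(h^2+h|u(t)-v(s)|\big).$$

Average in $t$ with $\Pi_s$ and apply Jensen's inequality to $\psi(\xi(s),\cdot)-\mu_\psi|\cdot|^2$. Using (3.3), (3.5) and (3.6), we obtain

$$\psi(s,x^v(s),v(s))+\mu_\psi\Pi_s\big(|u-v(s)|^2\big)\le\Pi_s\big(\psi(\cdot,x^u,u)\big)+z(s),$$

where

$$z:=Ch(h+E+\Omega+\phi_1+\phi_m)\in Z_h,\qquad\int z\le Ch(h+E).$$

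For $\psi=l$ this proves ii). For $\psi=L$, integrate in $s$ and use (3.4) and (3.5) to get

$$J(v,\alpha)+K\int z\le J(u,\alpha)-\frac\mu6E^2+Ch(h+E)\le J(u,\alpha)-\frac\mu{12}E^2+Ch^2.$$

Now i) follows from (3.3). $\square$

The last lemma is needed only for problems without mixed constraints. It rests on an expansion in iterated integrals of Chen-Fliess type [7].

**Lemma 3.5.** *Let $v,w\in\mathcal U$. Suppose the arcs $\xi_\alpha$ stay in a compact set $\Xi$, and*

$$\dot\xi_\alpha(t)=\Theta_\alpha(\xi_\alpha(t),w(t)),\qquad G_\alpha(t)=\Gamma_\alpha(\xi_\alpha(t),v(t)).$$

*Assume that $\Theta_\alpha$ and $\Gamma_\alpha$ are smooth, and that they and each of their derivatives are bounded on $\Xi\times U$ uniformly in $\alpha$. Then, for $\gamma,\tau>0$, all the $G_\alpha$ lie within distance $\tau$ of one subspace of $L^2$ of dimension at most $C_\gamma(1+\tau^{-\gamma})$. The constant $C_\gamma$ does not depend on $v$, $w$ or $\tau$.*

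*Proof.* Fix an integer $r\ge2/\gamma$. Put $\Gamma^0_\alpha=\Gamma_\alpha$ and

$$\Gamma^j_\alpha(\xi;v,w_1,\dots,w_j):=\partial_\xi\Gamma^{j-1}_\alpha(\xi;v,w_1,\dots,w_{j-1})\,\Theta_\alpha(\xi,w_j).$$

Let $a$ be the left endpoint of $I_i$. For $t\in I_i$, repeated use of the fundamental theorem of calculus gives

$$G_\alpha(t)=\sum_{j=0}^{r-1}\ \int_{a\le s_j\le\dots\le s_1\le t}\Gamma^j_\alpha\big(\xi_\alpha(a);v(t),w(s_1),\dots,w(s_j)\big)\,ds+O(h^r),\tag{3.7}$$

where the term $j=0$ has no integral.

The convex set $U^{j+1}$ lies in a space of dimension at most $kr$. A grid of side $h^{1/(kr)}$ therefore cuts it into $O(1/h)$ convex pieces. On each piece replace $\Gamma^j_\alpha(\xi_\alpha(a);\cdot)$ by a Taylor polynomial of degree $kr^2-1$, at the cost of an error $O(h^r)$.

These piecewise polynomials belong to a space of dimension $O(1/h)$ that does not depend on $\alpha$, and the sum in (3.7) is linear in them. As there are $1/h$ intervals, all $G_\alpha$ lie within $O(h^r)$ of one space of dimension $O(h^{-2})$. Take $h$ to be a sufficiently small multiple of $\min\{1,\tau^{1/r}\}$. $\square$

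## 4. SCENARIO BOUNDS FOR THE PROBLEM $(P_{\mathcal A})$

### 4.1. The exponent $d$

Let $\mathcal P_D$ be the space of $\mathbb R^k$-valued polynomials in $t$ of degree at most $D$. For $\theta\in\mathcal P_D$, let $(P^\theta_{\mathcal A})$ be the problem with running cost $L+\theta(t)\cdot u$. The next proof combines two known ideas: the finite index of Legendre forms [10], and the use of Alexandrov's theorem to obtain generic quadratic growth [2].

**Proposition 4.1.** *Assume S1)–S3) and (MFC). There is an integer $D$ such that:*

*i) $(P_{\mathcal A})$ has property $(D_d)$ with $d=k(D+1)$;*

*ii) for Lebesgue almost every $\theta\in\mathcal P_D$ with $\|\theta\|_\infty\le\kappa/2$, the problem $(P^\theta_{\mathcal A})$ has a unique minimizer and quadratic growth.*

*Proof.* Let $V_\theta$ be the value of $(P^\theta_{\mathcal A})$, and put $e_\theta(u):=J_{\mathcal A}(u)+\langle\theta,u\rangle-V_\theta$. If $\|\theta\|_\infty\le\kappa/2$, then (3.1) holds for $(P^\theta_{\mathcal A})$ with constants $K$ and $\kappa/2$. In particular $\Phi+\langle\theta,\cdot\rangle\ge V_\theta$ on $\mathcal U$.

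Let $u,u'\in\mathcal F(\mathcal A)$. Lemma 3.2 at $w=(u+u')/2$ gives

$$\Phi(w)\le\tfrac12\big(\Phi(u)+\Phi(u')\big)-\tfrac\mu4\|u-u'\|^2+C\|u-u'\|_*\|u-u'\|.$$

Hence, with $C$ independent of $\theta$ and $D$,

$$\tfrac\mu4\|u-u'\|^2\le\tfrac12\big(e_\theta(u)+e_\theta(u')\big)+C\|u-u'\|_*\|u-u'\|.$$

Let $\pi$ be the orthogonal projection onto $\mathcal P_D$. The indicator functions of the intervals $[0,t]$ form a compact subset of $L^2$, so polynomials approximate them uniformly in $t$. It follows that $\|\varphi\|_*\le\|\pi\varphi\|+\tau_D\|\varphi\|$, where $\tau_D\to0$. Fix $D$ with $C\tau_D\le\mu/8$. Young's inequality yields

$$\|u-u'\|^2\le C\big(e_\theta(u)+e_\theta(u')+\|\pi u-\pi u'\|^2\big).\tag{4.1}$$

For i), divide the bounded set $\pi\mathcal U$ into $O(\rho^{-k(D+1)})$ sets of diameter at most $\rho$. By (4.1) with $\theta=0$, their preimages in $\mathcal S(\rho)$ have diameter $O(\rho)$.

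For ii), note that $\theta\mapsto V_\theta$ is concave and Lipschitz on $\mathcal P_D$. By Proposition 2.2, for almost every $\theta$ there is $\lambda>0$ such that

$$V_{\theta+\zeta}\ge V_\theta+\langle\nabla V_\theta,\zeta\rangle-\lambda\|\zeta\|^2\qquad\text{for all }\zeta\in\mathcal P_D.$$

Here the Lipschitz property extends the inequality from small $\zeta$ to all $\zeta$. For feasible $u$ we have $e_\theta(u)\ge V_{\theta+\zeta}-V_\theta-\langle\zeta,\pi u\rangle$. Maximizing over $\zeta$ gives

$$e_\theta(u)\ge\frac1{4\lambda}\|\pi u-\nabla V_\theta\|^2.$$

Any minimizer $\bar u$ thus satisfies $\pi\bar u=\nabla V_\theta$, and (4.1) gives $\|u-\bar u\|^2\le C(1+4\lambda)e_\theta(u)$. $\square$

### 4.2. The case with a mixed constraint

**Theorem 4.2.** *Assume S1)–S3), (MFC) and $(D_d)$. There are a sequence $\alpha_1,\alpha_2,\dots$ in $\mathcal A$ and a constant $C$ with the following property. Put $\mathcal A_N=\{\alpha_1,\dots,\alpha_N\}$ and $\rho_N=CN^{-1/(d+1)}$. Then, for every $N\ge1$ and every minimizer $u_N$ of $(P_{\mathcal A_N})$,*

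$$0\le V-V(\mathcal A_N)\le\rho_N^2,\qquad\operatorname{dist}\big(u_N,\mathcal S(\rho_N)\big)\le\rho_N.\tag{4.2}$$

**Corollary 4.3.** *Under S1)–S3) and (MFC), suitable scenarios give $V-V(\mathcal A_N)=O(N^{-s})$ for some $s>0$. If there are finitely many minimizers and quadratic growth holds, they give*

$$V-V(\mathcal A_N)=O(N^{-2}),\qquad\operatorname{dist}\big(u_N,\mathcal S(0)\big)=O(N^{-1}).$$

*These last two rates also hold for $(P^\theta_{\mathcal A})$, for almost every $\theta$ as in Proposition 4.1.*

*Proof.* Combine Theorem 4.2 with Proposition 4.1. The theorem applies to $(P^\theta_{\mathcal A})$ because its proof uses (MFC) only through feasibility and (3.1), which persist. $\square$

### 4.3. The case without a mixed constraint

**Theorem 4.4.** *Assume S1)–S3) and $(D_d)$, with $l\equiv-1$. Suppose that $f_0,F,g,L$ are $C^\infty$ in $(t,x,u)$, and that each derivative is bounded on $[0,1]\times X\times U$ uniformly in $\alpha$. Then for every $\gamma>0$ there are a sequence of scenarios and a constant $C$ for which (4.2) holds with $\rho_N=CN^{-1/(d+\gamma)}$.*

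We prove both theorems in Section 5, after showing that their exponents are optimal. In the examples, $\mathbb B$ is the closed unit ball of $\mathbb R^d$ and $\mathcal B$ is any set of at most $N$ scenarios.

**Example 4.5.** Let $d\ge0$ be an integer. Take $u=(a,b)\in U=[-1,1]\times\mathbb B$ and $\alpha=(\tau,\beta)\in\mathcal A=[0,1]\times\mathbb B$, with

$$\dot x=b,\quad x(0)=0,\qquad L=4a+a^2+|b|^2,\qquad g=-5|x|^2-|x|^4,$$

$$l=|b|^2-a-|b-\beta|^2-(t-\tau)^2.$$

For $d=0$ the variables $b,\beta,x$ are absent. The function $l$ is affine in $u$, and $l\le-1$ at $u=(1,0)$. So S1)–S3) and (MFC) hold. With $\xi=\int b$,

$$J=(4+2|\xi|^2)\int(a-|\xi|^2)+\big\|u-(|\xi|^2,\xi)\big\|^2.\tag{4.3}$$

Feasibility means $a\ge|b|^2$ a.e., and then the first term is nonnegative. Thus $V=0$, the minimizers are the constant controls $(|\xi|^2,\xi)$ with $\xi\in\mathbb B$, and quadratic growth and $(D_d)$ hold.

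Choose $r=c_dN^{-1/(d+1)}\le1$ so that $N$ balls of radius $r$ cover at most half the volume of $\mathcal A$. By Fubini's theorem there is $\xi\in\mathbb B$ for which

$$T:=\{t\in[0,1]\mid\operatorname{dist}((t,\xi),\mathcal B)\ge r\}$$

has measure at least $1/2$. The control $b=\xi$, $a=|\xi|^2-r^2\mathbf 1_T$ belongs to $\mathcal F(\mathcal B)$. By (4.3) its cost is at most $-r^2$. Therefore

$$V-V(\mathcal B)\ge c_d^2N^{-2/(d+1)}.$$

For $d=0$ this bound survives every perturbation with $\|\theta\|_\infty\le1$. So the generic rate $N^{-2}$ is also optimal.

For $d=0$, the constraint is active along the minimizer exactly on the diagonal $\tau=t$. This set is null for every product measure $dt\otimes\Lambda$. A multiplier $r(t,\alpha)$ satisfying the sign and complementarity conditions of [14, Thm. 4.4] must therefore vanish $dt\otimes\Lambda$-almost everywhere, and cannot balance $L_a=4$. That product form, with a nonzero cost multiplier, thus needs an additional hypothesis. We use no result of [14].

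**Example 4.6.** Let $d\ge1$ and $U=\mathcal A=\mathbb B$, with $\dot x=u$, $x(0)=0$, $L=|u|^2$, $g=-|x|^2-|x-\alpha|^2$ and $l\equiv-1$. With $\xi=\int u$,

$$J_{\mathcal B}(u)=\|u-\xi\|^2-\operatorname{dist}(\xi,\mathcal B)^2.$$

So $V=0$ and $(D_d)$ holds. Comparing volumes gives $V-V(\mathcal B)\ge N^{-2/d}$. Hence $d+\gamma$ in Theorem 4.4 cannot be replaced by a number below $d$.

**Example 4.7.** (a) *Regularity in time is needed.* In Example 4.5 with $d=0$, take $\mathcal A=[0,1]^p$ and $l=-a-|\chi(t)-\alpha|^2$, where $\chi:[0,1]\to\mathcal A$ is a continuous measure-preserving Peano curve. Property $(D_0)$ and all hypotheses except the regularity in $t$ remain valid. The same argument gives $V-V(\mathcal B)\ge c_pN^{-2/p}$.

(b) *Strong convexity is needed.* Let $\ddot x=u\in[-1,1]$ and $x(0)=\dot x(0)=0$, with solution $x^u$. Take

$$\mathcal A=(\mathcal U,\|\cdot\|_*),\qquad g=0,\qquad l\equiv-1,\qquad L=-|x-x^\alpha(t)|^2.$$

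Hypotheses S1)–S3) hold except that $\mu=0$, and $V=0$. Fix a nonzero smooth $\varphi$ supported in $(0,1)$ with $|\varphi''|\le1$. The $2^m$ trajectories $\sum_{j=0}^{m-1}\pm m^{-2}\varphi(mt-j)$ are at mutual distance at least $2\|\varphi\|m^{-5/2}$. If $2^m>N$, one of them is at least half this far from every $x^\alpha$ with $\alpha\in\mathcal B$. Hence $V-V(\mathcal B)\ge c(\log N)^{-5}$ for $N\ge2$.

## 5. PROOF OF THEOREMS 4.2 AND 4.4

Put $\gamma=1$ under the hypotheses of Theorem 4.2, and fix any $\gamma>0$ under those of Theorem 4.4. We first treat a single ball of controls.

**Proposition 5.1.** *There is $c_1>0$, and for each $\varepsilon\in(0,1]$ a constant $C_\varepsilon$, with the following property. Given $\hat u\in\mathcal U$ and $\rho>0$, there is a set $\mathcal B$ of at most $C_\varepsilon(1+\rho^{-\gamma})$ scenarios such that, for each $u\in\mathcal F(\mathcal B)$ with $\|u-\hat u\|\le\rho$, some $u^*\in\mathcal F(\mathcal A)$ satisfies*

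$$J_{\mathcal A}(u^*)+c_1\|u-u^*\|^2\le J_{\mathcal B}(u)+\varepsilon\rho^2.\tag{5.1}$$

*Proof with a mixed constraint.* The numbers $\eta>0$ and $h=1/m$ will be chosen at the end.

*Step 1: cells on which the problem is almost convex.* By (2.1), the set $\{v\in\mathcal U_h\mid\|v-\Pi\hat u\|\le\rho\}$ is a union of at most $N_0(\eta)$ nonempty compact convex sets of $\|\cdot\|_*$-diameter at most $2\eta\rho$. We call them cells.

Fix a cell $\mathcal Q$ and a point $w\in\mathcal Q$, and form the convex models at $w$. For $v\in\mathcal Q$, Lemma 3.2 gives

$$|J(v,\alpha)-\tilde J(v,\alpha)|\le C\eta\rho^2,\qquad|l^v_\alpha-\tilde l^v_\alpha|\le\zeta_v:=C\eta\rho\sum_j\big(\rho+|v_j-w_j|\big)\phi_j.\tag{5.2}$$

Integration on each linear piece shows that $h\sum_j|v_j-w_j|^2\le3\|v-w\|^2$. Hence

$$\zeta_v\in Z_h,\qquad\int\zeta_v\le C\eta\rho^2.\tag{5.3}$$

*Step 2: the scenarios of a cell.* Define

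$$\mathcal D_\alpha:=\{(v,z)\in\mathcal Q\times Z_h\mid\tilde l^v_\alpha\le z\text{ on }[0,1]\},\qquad\Psi_\alpha(v,z):=\tilde J(v,\alpha)+K\int z.$$

The $\mathcal D_\alpha$ are closed convex subsets of $\mathbb R^{(k+1)m}$. Their intersection $\mathcal D$ is nonempty, since $z$ may be taken large. The function $\sup_\alpha\Psi_\alpha$ is continuous and coercive on $\mathcal D$, so it attains its minimum $\nu$ at some $(v^*,z^*)$. By strong convexity in $v$,

$$\sup_\alpha\Psi_\alpha(v,z)\ge\nu+\mu\|v-v^*\|^2\qquad\text{on }\mathcal D.$$

Consequently the compact convex sets

$$\mathcal C_\alpha:=\{(v,z)\in\mathcal D_\alpha\mid\Psi_\alpha(v,z)-\mu\|v-v^*\|^2\le\nu-\eta\rho^2\}$$

have no common point. Proposition 2.1 provides a set $\mathcal B_{\mathcal Q}$ of at most $(k+1)m+1$ scenarios with $\bigcap_{\alpha\in\mathcal B_{\mathcal Q}}\mathcal C_\alpha=\emptyset$. Let $\mathcal B$ be the union of these sets over all cells.

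*Step 3: a feasible control for each cell.* By (5.2), $l^{v^*}_\alpha\le z^*+\zeta_{v^*}$ for all $\alpha\in\mathcal A$. So (5.2) and (5.3) give $\Phi(v^*)\le\nu+C\eta\rho^2$. Since $U$ is bounded, Lemma 3.3 yields $u^*\in\mathcal F(\mathcal A)$ with

$$J_{\mathcal A}(u^*)+c\|v^*-u^*\|^2\le\nu+C\eta\rho^2.\tag{5.4}$$

*Step 4: conclusion.* Let $u\in\mathcal F(\mathcal B)$ with $\|u-\hat u\|\le\rho$, and take $v=\Pi u$ and $z$ from Lemma 3.4. As $\Pi$ is a contraction, $v$ lies in some cell $\mathcal Q$.

By Lemma 3.4 ii) and (5.2), the pair $(v,z+\zeta_v)$ belongs to $\mathcal D_\alpha$ for every $\alpha\in\mathcal B_{\mathcal Q}$. For at least one such $\alpha$ it does not belong to $\mathcal C_\alpha$. For that $\alpha$, (5.2) and (5.3) give

$$\nu+\mu\|v-v^*\|^2\le J(v,\alpha)+K\int z+C\eta\rho^2.$$

Combining this with (5.4) and Lemma 3.4 i), we obtain

$$J_{\mathcal A}(u^*)+c\big(\|u-v\|^2+\|v-v^*\|^2+\|v^*-u^*\|^2\big)\le J_{\mathcal B}(u)+C(h^2+\eta\rho^2).$$

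Choose $\eta=\varepsilon/(2C)$ and $m=2+\lfloor\rho^{-1}\sqrt{2C/\varepsilon}\rfloor$. Then (5.1) holds with $c_1=c/3$, and the number of scenarios is at most

$$N_0(\eta)\big((k+1)m+1\big)\le C_\varepsilon(1+\rho^{-1}).$$

*Proof without a mixed constraint.* Now every control is feasible. By (2.1), the set $\{u\in\mathcal U\mid\|u-\hat u\|\le\rho\}$ is a union of at most $N_0(\eta)$ nonempty, weakly compact, convex cells of $\|\cdot\|_*$-diameter at most $2\eta\rho$.

Fix a cell $\mathcal Q$ and $w\in\mathcal Q$. As before, $|J-\tilde J|\le C\eta\rho^2$ on $\mathcal Q$. Let $v^*$ minimize $\sup_\alpha\tilde J(\cdot,\alpha)$ on $\mathcal Q$, with value $\nu$. The gradient of $\tilde J(\cdot,\alpha)$ at $v^*$ is

$$G_\alpha=\nabla_uL(t,x^w_\alpha,v^*)+F(t,x^w_\alpha)^\top p_\alpha,$$

where

$$-\dot p_\alpha=f_x(t,x^w_\alpha,w)^\top p_\alpha+\nabla_xL(t,x^w_\alpha,w),\qquad p_\alpha(1)=\nabla_xg(x^w_\alpha(1)).$$

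The affine functions $a_\alpha(u):=\tilde J(v^*,\alpha)+\langle G_\alpha,u-v^*\rangle$ satisfy

$$\mu\|u-v^*\|^2\le\tilde J(u,\alpha)-a_\alpha(u)\le C\|u-v^*\|^2.\tag{5.5}$$

We have $\sup_\alpha a_\alpha\ge\nu$ on $\mathcal Q$. Indeed, if $\sup_\alpha a_\alpha(u)<\nu$, the upper bound in (5.5) shows that $\sup_\alpha\tilde J<\nu$ at $v^*+s(u-v^*)$ for small $s>0$, which is impossible.

The $p_\alpha$ are uniformly bounded, so Lemma 3.5 applies to $\xi_\alpha=(t,x^w_\alpha,p_\alpha)$. It gives a subspace $Y$ with

$$\dim Y\le C_\gamma\big(1+(\eta\rho)^{-\gamma}\big),\qquad\operatorname{dist}(G_\alpha,Y)\le\eta\rho\ \text{ for all }\alpha.$$

Let $\pi_Y$ be the orthogonal projection onto $Y$. Replacing $u-v^*$ by $\pi_Y(u-v^*)$ changes $a_\alpha(u)$ by at most $2\eta\rho^2$ on $\mathcal Q$. Hence the compact convex sets

$$\{y\in\pi_Y(\mathcal Q-v^*)\mid\tilde J(v^*,\alpha)+\langle G_\alpha,y\rangle\le\nu-3\eta\rho^2\}$$

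have no common point. By Proposition 2.1 there is a set $\mathcal B_{\mathcal Q}$ of at most $\dim Y+1$ scenarios with $\max_{\mathcal B_{\mathcal Q}}a_\alpha\ge\nu-5\eta\rho^2$ on $\mathcal Q$. The lower bound in (5.5) now gives

$$J_{\mathcal A}(v^*)+\mu\|u-v^*\|^2\le J_{\mathcal B_{\mathcal Q}}(u)+C\eta\rho^2\qquad\text{for }u\in\mathcal Q.$$

Take $u^*=v^*$, $\eta=\varepsilon/C$ and $\mathcal B=\bigcup_{\mathcal Q}\mathcal B_{\mathcal Q}$. $\square$

We now prove the theorems. Call a finite set $\mathcal B$ *$\rho$-accurate* if, for each $u\in\mathcal F(\mathcal B)$ with $J_{\mathcal B}(u)\le V$, there is $u^*\in\mathcal F(\mathcal A)$ such that

$$J_{\mathcal A}(u^*)+c_1\|u-u^*\|^2\le J_{\mathcal B}(u)+\rho^2.$$

This property passes to larger sets. Since $J_{\mathcal A}(u^*)\ge V$, it implies

$$J_{\mathcal B}(u)\ge V-\rho^2,\qquad u^*\in\mathcal S(\rho),\qquad\|u-u^*\|\le c_1^{-1/2}\rho.\tag{5.6}$$

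In particular, (5.6) applies to every minimizer of $(P_{\mathcal B})$.

Proposition 5.1 with radius $\rho_0=1+\operatorname{diam}U$ and $\varepsilon=\rho_0^{-2}$ gives a $1$-accurate set $\mathcal B_0$.

Suppose that $\mathcal B_i$ is $\rho$-accurate, where $\rho=2^{-i}$. Put $M'=M+c_1^{-1/2}$. By (5.6) and $(D_d)$, the set

$$\{u\in\mathcal F(\mathcal B_i)\mid J_{\mathcal B_i}(u)\le V\}$$

is covered by at most $M\rho^{-d}$ balls of radius $M'\rho$. Apply Proposition 5.1 to each ball with $\varepsilon=(2M')^{-2}$, which does not depend on $i$. Let $\mathcal B_{i+1}$ consist of $\mathcal B_i$ and all the scenarios so obtained. At most $C\rho^{-d-\gamma}$ scenarios have been added.

Every $u\in\mathcal F(\mathcal B_{i+1})$ with $J_{\mathcal B_{i+1}}(u)\le V$ lies in one of these balls. It therefore satisfies (5.1) with error $\varepsilon(M'\rho)^2=\rho^2/4$. Thus $\mathcal B_{i+1}$ is $2^{-i-1}$-accurate.

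Summing a geometric series shows that $\mathcal B_i$ has at most $C2^{i(d+\gamma)}$ elements. List the elements of $\mathcal B_0$, then those of $\mathcal B_1$, and so on, allowing repetitions. For large $N$, the first $N$ terms contain some $\mathcal B_i$ with $2^{-i}\le CN^{-1/(d+\gamma)}$, and (5.6) gives (4.2). Enlarging $C$ covers the remaining values of $N$. This proves Theorems 4.2 and 4.4. $\square$

## 6. CONCLUSION

Under S1)–S3), (MFC) and $(D_d)$, a set of $O(\varepsilon^{-(d+1)/2})$ scenarios determines the minimax value to within $\varepsilon$, for any compact parameter space. Without the mixed constraint, and for uniformly smooth data, $O(\varepsilon^{-(d+\gamma)/2})$ scenarios suffice for every $\gamma>0$. Example 4.5 identifies the additional dimension as time, along which the active scenario moves.

Endpoint constraints and dynamics that are not affine in the control are not covered. It also remains open whether an exchange method, which repeatedly adds a most violated scenario, attains these rates.
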